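# One-Step Full Gradient for LoRA: Alignment and Convergence from Three Short Lemmas

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem behind LoRA-One (Zhang, Liu and Chen, 2025). The theorem says that, for a ReLU layer, preconditioned gradient descent initialized from one full gradient recovers a low-rank shift at a linear rate independent of the condition number. We derive it from one estimate: near the target, the empirical gradient is close to half the error. The estimate is uniform because the samples whose activation changes are dominated by a convex function, which only has to be checked on a coarse net. The same estimate controls both the initialization and every later step. The proof has two lemmas, and Bernstein's inequality is its only concentration tool. It also removes one assumption, needs fewer samples, and covers all stepsizes in $(0,1]$. A third lemma gives the companion theorem on subspace alignment under random initialization.

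## 1 Introduction

How much of a fine-tuning task is visible in its first gradient? Low-Rank Adaptation (LoRA) (Hu et al., 2022) fits an unknown weight shift $\Delta$ by a product $AB$ of rank $r$, usually starting from

$$[A_0]_{ij}\sim\mathcal N(0,\alpha^2),\qquad B_0=0. \tag{LoRA-init}$$

Zhang, Liu and Chen (2025), henceforth ZLC, answer the question in terms of $G^\natural$, the negative gradient of full fine-tuning at the pre-trained weights. For a linear model, they show that gradient descent (GD) aligns the adapters with the singular subspaces of $G^\natural$. This suggests starting from the rank-$r$ truncated singular value decomposition (SVD) $U_rS_rV_r^\top$ of $G^\natural$:

$$A_0=\sqrt\gamma\,U_rS_r^{1/2},\qquad B_0=\sqrt\gamma\,S_r^{1/2}V_r^\top. \tag{Spectral-init}$$

Their main guarantee (ZLC, Theorem 4.2) concerns a ReLU layer. It states that $A_0B_0$ is already close to $\Delta$ and that preconditioned GD then converges linearly. Its proof passes through nine intermediate results, and the alignment proof through eight more. We ask two questions.

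- *Q1: Which single property of the data explains both the good initialization and the convergence?*
- *Q2: Can this property, and the alignment, be proved by short elementary arguments?*

### 1.1 Contributions

Table 1 summarizes the results.

**i) One gradient estimate.** For a ReLU neuron, on a ball of relative radius $\beta$ around the teacher, the empirical gradient equals half the error up to relative accuracy $56\beta$ (Lemma B.1). The proof never computes the population gradient.

**ii) Initialization and global convergence.** At the pre-trained weights, this estimate gives the initialization bound in one line. At the iterates, it gives a contraction through one matrix identity (Lemma B.2). Together they prove ZLC's convergence theorem under weaker hypotheses.

**iii) Alignment.** We keep ZLC's linearization and reduce the rest of their argument to one lemma (Lemma A.1). The convergence results for linear models in their appendix are not treated here.

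*Table 1. Results proved in this paper.*

| Model | Result | Algorithm | Initialization | Conclusion | Lemmas used |
|---|---|---|---|---|---|
| Linear | Theorem 3.1 | GD | (LoRA-init) | Alignment of $A_t$ and $B_t$ | A.1 |
| Nonlinear | Theorem 4.2 | Preconditioned GD | (Spectral-init) | Linear rate independent of $\kappa$ | B.1, B.2 |

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For a matrix $M$, $\lambda_j(M)$ is its $j$-th singular value, $M^\dagger$ its pseudo-inverse, and $M_m$ its $m$-th column. The columns of $U_j(M)$ are its $j$ leading left singular vectors.

### 1.2 Related Work

**Preconditioned low-rank estimation:** The preconditioned iteration is the scaled gradient descent of Tong, Ma and Chi (2021), applied to LoRA by Zhang and Pilanci (2024). Tong et al. measure the distance between optimally aligned factors, and Li and Huang (2026) rely on that local theory. We follow Jia et al. (2023) and ZLC in tracking the product $AB$. That the normal component of the error is quadratically small is known from Wei et al. (2016), who also analyze initialization by a truncated SVD. We reprove both facts in a line each and claim neither as new.

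**ReLU regression under gradient descent:** Soltanolkotabi (2017) proves a uniform estimate of the type in Lemma B.1, at a fixed radius and accuracy. Chen et al. (2025) make such estimates the basis of a general theory of low-rank recovery from nonlinear observations. Uniform concentration for ReLU activation patterns is developed by Daskalakis, Rohatgi and Zampetakis (2020) and by Tinaz, Xie and Soltanolkotabi (2026). Separating out the samples that change sign is standard in this literature and in phase retrieval (Zhang and Liang, 2016).

**Small initialization:** The comparison of early GD with a power method comes from Stöger and Soltanolkotabi (2021) and Soltanolkotabi, Stöger and Xie (2023). ZLC adapted it to LoRA.

Technically, the step we have not seen elsewhere is the convex majorant (4) for the sign changes. Combined with the classical fact that a slightly dilated net contains the unit ball in its convex hull, it gives an error linear in the radius with no logarithmic loss. This is why one estimate is accurate enough for the initialization as well as for the iterations.

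## 2 Problem Settings

The setting is that of ZLC.

### 2.1 Basic Assumptions

**Assumption 2.1 (Weights).** The pre-trained matrix $W^\natural\in\mathbb R^{d\times k}$ is known. The downstream matrix is $\widetilde W=W^\natural+\Delta$, where $\Delta$ has rank $r^*$ and $1\le r^*<\min\{d,k\}$.

We write $\widetilde w_m$ for the columns of $\widetilde W$, and set $\lambda_j^*=\lambda_j(\Delta)$ and $\kappa=\lambda_1^*/\lambda_{r^*}^*$.

**Assumption 2.2 (Data).** The rows $x_1,\dots,x_N$ of $X\in\mathbb R^{N\times d}$ are i.i.d., $N>d$, and the labels are $Y=\sigma(X\widetilde W)$.

- In the *linear* setting, $\sigma$ is the identity and $x_i$ is centered, isotropic and sub-Gaussian.
- In the *nonlinear* setting, $\sigma(u)=u_+=\max\{u,0\}$, $\sigma'(u)=\mathbf 1\{u>0\}$ and $x_i\sim\mathcal N(0,I_d)$.

### 2.2 Full Fine-tuning and LoRA

**Full fine-tuning:** The loss is $L(W)=\frac1{2N}\|\sigma(XW)-Y\|_{\rm F}^2$. With $\odot$ the entrywise product,

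$$\nabla L(W)=\tfrac1N X^\top\big([\sigma(XW)-Y]\odot\sigma'(XW)\big),\qquad G^\natural=-\nabla L(W^\natural).$$

**LoRA:** Put $D_t=\nabla L(W^\natural+A_tB_t)$. The plain and preconditioned updates of $A_t\in\mathbb R^{d\times r}$ and $B_t\in\mathbb R^{r\times k}$ are

$$A_{t+1}=A_t-\eta D_tB_t^\top,\qquad B_{t+1}=B_t-\eta A_t^\top D_t, \tag{GD}$$

$$A_{t+1}=A_t-\eta D_tB_t^\top(B_tB_t^\top)^{-1},\qquad B_{t+1}=B_t-\eta(A_t^\top A_t)^{-1}A_t^\top D_t. \tag{Prec-GD}$$

Since $\sigma$ is 1-Lipschitz, $\|A_tB_t-\Delta\|_{\rm F}^2$ bounds the mean squared prediction error on a fresh input.

## 3 Analysis of LoRA under Linear Models

Here $G^\natural=\widehat\Sigma\Delta$ with $\widehat\Sigma=X^\top X/N$. As in ZLC, $G^\natural$ is taken to have rank $r^*$. Let $G^\natural=USV^\top$ be its compact SVD, with singular values $\mu_1\ge\dots\ge\mu_{r^*}>0$ and $\kappa^\natural=\mu_1/\mu_{r^*}$. Let $U_\perp,V_\perp$ be orthonormal complements of $U,V$, and put

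$$p=1+\eta\mu_{r^*},\qquad q=1+\eta\mu_1.$$

**Theorem 3.1 (Alignment).** In the linear setting, let $r^*\le r\le d$, $\eta>0$ and $\theta,\xi\in(0,1)$. Define

$$(s,\pi_0)=\begin{cases}(\xi/r,\ \xi^{\,r-r^*+1})&\text{if } r<2r^*,\\ (1,\ e^{-r})&\text{if } r\ge2r^*,\end{cases}\qquad \Lambda=\frac{24\sqrt d}{\theta s}.$$

Run (GD) from (LoRA-init) with $0<\alpha\le\Lambda^{-3\kappa^\natural/2}\sqrt{\mu_1/(27d)}$. Then $B_tV_\perp=0$ for all $t$. Moreover, with probability at least $1-2e^{-N}-e^{-d}-\pi_0$, there is an integer $t^*\le\ln\Lambda/\ln p$ such that

$$\|U_\perp^\top U_{r^*}(A_{t^*})\|\le Cp^2\theta,$$

where $C$ depends only on the sub-Gaussian norm of the data.

**Remark:** The initialization scale, the time bound and the form of the probability are those of ZLC. The factor $p^2$ comes from rounding $t^*$ to an even integer. ZLC do not round, and they discard $(I-\eta S)^t$ as nonnegative, which presumes $\eta\mu_1\le1$. In that range $p^2\le4$, and we obtain their bound $\mathcal O(\theta)$. For unbounded stepsizes we do not claim a constant independent of $\eta$, and none is possible within this time bound: if $\sqrt\Lambda<p<\Lambda$, only one step fits, and $A_1=A_0$.

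The proof is in Appendix A.

## 4 Analysis of LoRA under Nonlinear Models

Following ZLC, we take $r=r^*$ and fix $0<\rho\le1/20$. Set

$$\beta=\frac{\rho}{224\,\kappa\sqrt{r^*}}.$$

**Assumption 4.1.** For every $m\le k$, $\ \max\{\lambda_{r^*}^*,\|\Delta_m\|\}\le\beta\|\widetilde w_m\|$.

**Remark:** ZLC's Assumption 4.1 has two parts. The first, $\|\widetilde W\|/\|\widetilde w_m\|=\mathcal O(1)$, is not needed here. The second is the inequality above with $\mathcal O(1/(\kappa r^*))$ in place of $\beta$. Their proof takes the hidden constant to be a small multiple of $\rho$, and Section 5 shows that this is necessary. So their assumption implies ours.

**Theorem 4.2 (Main theorem).** In the nonlinear setting, under Assumption 4.1, run (Prec-GD) from (Spectral-init) with $\gamma=2$ and any $\eta\in(0,1]$. With probability at least $1-4k\,9^de^{-N\beta^2/8}$, all iterates are well defined and

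$$\|A_tB_t-\Delta\|_{\rm F}\le\Big(1-\frac\eta4\Big)^t\rho\,\lambda_{r^*}^*\qquad\text{for all }t\ge0.$$

In particular, this holds with probability at least $1-4ke^{-\epsilon^2N}$ for every $0<\epsilon\le\beta/(6\sqrt d)$.

**Remark:** We compare this with ZLC's statement in three respects.

*i)* They state the same bound for $\eta\in(c_\eta,1)$, with probability $1-2Cdk\,e^{-\epsilon^2N}$ and $\epsilon\le\rho/(16C^*\sqrt{2d}\,r^*\kappa)$. Here $c_\eta$, $C$ and $C^*$ are unspecified constants. Theorem 4.2 gives their statement with $C=1$, $C^*=60$ and any $c_\eta$.

*ii)* The required sample size falls from order $(r^*\kappa/\rho)^2\,d\log(dk)$ to order $r^*(\kappa/\rho)^2(d+\log k)$.

*iii)* The case $t=0$ is the assertion that one full gradient already approximates $\Delta$.

**Proof sketch.** Lemma B.1 gives $\nabla L(\widetilde W+R)\approx R/2$ for all small $R$ at once. At $R=-\Delta$ this reads $2G^\natural\approx\Delta$, and truncating the SVD at most doubles the error. At $R=A_tB_t-\Delta$ it is the hypothesis of the contraction in Lemma B.2. Appendix B contains the complete proof.

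## 5 Discussions

**What is simplified.** Table 2 lists the steps of ZLC's proofs and their replacements.

*Table 2. Comparison of the proofs.*

| Task | ZLC | This paper |
|---|---|---|
| Gradient estimate | Gaussian ReLU kernel, angle expansions, three residual matrices, entrywise concentration | One convex majorant and Bernstein's inequality on a net |
| Initialization | Three error terms and a bound on $\lambda_{r^*+1}(G^\natural)$ | The same gradient estimate at $R=-\Delta$ |
| Normal component of the error | Symmetrization, trace inequalities, Wedin's theorem | $\Delta=\Delta\Delta^\dagger\Delta$ |
| Alignment | Schur decomposition, zero padding, summed errors, a subspace perturbation lemma | One scalar induction and two invariance relations |

The shorter proof also settles two points. ZLC prove concentration at a fixed weight matrix and then apply it to iterates that depend on the sample. Lemma B.1 is uniform, so it covers these iterates. Also, their final contraction factor is at least $2-3\eta/2$, which is at most $1-\eta/4$ only for $\eta\ge4/5$. Lemma B.2 has no such restriction.

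**The constant in Assumption 4.1 must scale with $\rho$.** Take $d=k=2$. Let both columns of $W^\natural$ be $(1,0)^\top$ and both columns of $\Delta$ be $(0,c)^\top$, with $c>0$. Then $r^*=\kappa=1$, and the ratio in the assumption is at most $\sqrt2c$. The columns of $G^\natural$ are equal, so $A_0B_0=2G^\natural$. Let $u,v$ be independent standard Gaussians. As $N\to\infty$, the entries in the second row of $2G^\natural$ tend to

$$2\,\mathbb E\big[v\,\sigma(u+cv)\mathbf 1\{u>0\}\big]=2c\,\mathbb P(u>0,\ u+cv>0)=c\Big(1-\frac{\arctan c}{\pi}\Big),$$

by Gaussian integration by parts. The conclusion at $t=0$ therefore forces $\arctan c\le\pi\rho$.

## 6 Conclusion

The guarantee for LoRA-One rests on the empirical gradient being close to half the error throughout a neighborhood of the target. A convex majorant proves this from a net of constant radius. Initialization and convergence then follow by elementary matrix algebra.

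## A Proofs for Linear Model

In the linear setting, (GD) reads

$$A_{t+1}=A_t+\eta(G^\natural-\widehat\Sigma A_tB_t)B_t^\top,\qquad B_{t+1}=B_t+\eta A_t^\top(G^\natural-\widehat\Sigma A_tB_t). \tag{1}$$

**Lemma A.1.** Let $B_0=0$, $a=\|A_0\|$, $b=\lambda_{r^*}(U^\top A_0)>0$ and $\|\widehat\Sigma\|\le\nu$. If $\tau$ is even and $4\nu a^2q^{3\tau}\le\mu_1$, then

$$\omega:=\|U_\perp^\top U_{r^*}(A_\tau)\|\le\frac{6a}{b\,p^\tau}.$$

*Proof.* Put

$$Z_t=\begin{bmatrix}A_t\\B_t^\top\end{bmatrix},\qquad H=\begin{bmatrix}I&\eta G^\natural\\ \eta G^{\natural\top}&I\end{bmatrix},\qquad E_t=Z_t-H^tZ_0.$$

Then $\|H\|=q$, and (1) gives $\|Z_{t+1}-HZ_t\|\le\eta\nu\|Z_t\|^3$. We claim that $\|E_t\|\le aq^{3(t-\tau)}$ for $t\le\tau$. This holds at $t=0$. If it holds at some $t<\tau$, then $\|Z_t\|\le2aq^t$, and

$$\|E_{t+1}\|\le q\|E_t\|+8\eta\nu a^3q^{3t}\le(1+3\eta\mu_1)\,aq^{3(t-\tau)}\le aq^{3(t+1-\tau)}.$$

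Hence $\|E_\tau\|\le a$. Direct multiplication gives

$$[\,U_\perp^\top,\ 0\,]H=[\,U_\perp^\top,\ 0\,],\qquad [\,U^\top,\ \pm V^\top]H=(I\pm\eta S)[\,U^\top,\ \pm V^\top].$$

By the first relation, $\|U_\perp^\top A_\tau\|\le2a$. Iterating the second and averaging over the two signs shows that $U^\top A_\tau$ is within $a$ of $\frac12[(I+\eta S)^\tau+(I-\eta S)^\tau]U^\top A_0$. As $\tau$ is even, $\lambda_{r^*}(A_\tau)\ge\frac12p^\tau b-a$.

Finally, the SVD of $A_\tau$ gives $\omega\,\lambda_{r^*}(A_\tau)\le\|U_\perp^\top A_\tau\|$. Therefore $\frac12\omega p^\tau b\le2a+\omega a\le3a$. ∎

*Proof of Theorem 3.1.* Since $G^\natural V_\perp=0$, (1) gives $B_tV_\perp=0$ by induction.

Given the data, $A_0/\alpha$ and $U^\top A_0/\alpha$ are standard Gaussian matrices. By Facts C.3 and C.4, with the stated probability,

$$\|\widehat\Sigma\|\le\nu,\qquad a\le4\alpha\sqrt d,\qquad b\ge e^{-3}\alpha s.$$

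Indeed, the last bound fails with probability at most $(e^{-2}s\sqrt r/j)^j$, where $j=r-r^*+1$. This is at most $\xi^j$ if $s=\xi/r$. It is at most $e^{-r}$ if $r\ge2r^*$, since then $j\ge r/2+1\ge\sqrt r$.

Let $t^*\ge0$ be the least even integer with $p^{t^*+2}>\Lambda/(2\nu)$. If $t^*>0$, then $p^{t^*}\le\Lambda/(2\nu)$, which gives the time bound. Bernoulli's inequality $q\le p^{\kappa^\natural}$ then yields

$$4\nu a^2q^{3t^*}\le64\nu d\alpha^2\big(\Lambda/(2\nu)\big)^{3\kappa^\natural}\le\mu_1,$$

so Lemma A.1 applies with $\tau=t^*$. If $t^*=0$, its conclusion is trivial because $b\le a$. In both cases

$$\omega\le\frac{24e^3\sqrt d}{s}\cdot\frac{2\nu p^2}{\Lambda}=2e^3\nu\,p^2\theta. \qquad ∎$$

## B Proofs for Nonlinear Model

### B.1 Uniform Estimate of Empirical Gradients

Write $\widehat{\mathbb E}f=\frac1N\sum_if(x_i)$. The gradient of one neuron with teacher $w$ and error $h$ is

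$$g_w(h)=\widehat{\mathbb E}\Big[\big(\sigma(x^\top(w+h))-\sigma(x^\top w)\big)\,\sigma'(x^\top(w+h))\,x\Big].$$

**Lemma B.1.** Fix $w\ne0$ and $0<\beta\le1/12$. With probability at least $1-4\cdot9^de^{-N\beta^2/8}$,

$$\|g_w(h)-h/2\|\le56\beta\|h\|\qquad\text{for all $h$ with }\|h\|\le\beta\|w\|.$$

*Proof.* By homogeneity, assume $\|w\|=1$. Put $u=x^\top w$ and $M=\widehat{\mathbb E}[\sigma'(u)xx^\top]$.

**Part I: A convex majorant.** For all real $u,v$,

$$\big|(\sigma(u+v)-\sigma(u))\,\sigma'(u+v)-\sigma'(u)v\big|\le|v|\,\mathbf 1\{|u|\le|v|\}. \tag{2}$$

Indeed, the two terms on the left agree if $|u|>|v|$, and both always lie between $0$ and $v$. Write $h=\|h\|y$ with $y$ a unit vector. For any unit vector $z$, (2) with $v=x^\top h$ gives

$$|z^\top(g_w(h)-Mh)|\le\|h\|\;\widehat{\mathbb E}\big[\,|x^\top z|\,|x^\top y|\,\mathbf 1\{|u|\le\beta|x^\top y|\}\big]. \tag{3}$$

When the indicator is nonzero, $\ell=\max\{|x^\top y|,|x^\top z|\}$ satisfies $\ell\le2\ell-|u|/\beta$. So the average in (3) is at most $\Phi(y)+\Phi(z)$, where

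$$\Phi(z)=\widehat{\mathbb E}\big[(2|x^\top z|-|u|/\beta)_+^2\big]. \tag{4}$$

Since $u$ does not depend on $z$, the function $\Phi$ is convex on $\mathbb R^d$.

**Part II: Reduction to a net.** Let $\mathcal Z$ be the $1/4$-net of Fact C.1. Every unit vector has inner product at least $3/4$ with some point of $\mathcal Z$. By separation, the convex hull of $\frac32\mathcal Z$ contains the unit ball. On that ball, convexity gives

$$\Phi\le\max_{z\in\mathcal Z}\Phi(\tfrac32z)=9\max_{z\in\mathcal Z}\widehat{\mathbb E}f_z,\qquad f_z=\Big(|x^\top z|-\frac{|u|}{3\beta}\Big)_+^2.$$

Put $\psi_z=\sigma'(u)(x^\top z)^2$. Applying Fact C.1 to $M-I/2$, we obtain for all $\|h\|\le\beta$

$$\|g_w(h)-h/2\|\le\Big(18\max_{z\in\mathcal Z}\widehat{\mathbb E}f_z+2\max_{z\in\mathcal Z}\big|\widehat{\mathbb E}\psi_z-\tfrac12\big|\Big)\|h\|. \tag{5}$$

**Part III: Two scalar averages.** The symmetry $x\mapsto-x$ gives $\mathbb E\psi_z=1/2$. Next, $|x^\top z|\le|u|+|\zeta|$ for a standard Gaussian $\zeta$ independent of $u$. Also $\frac1{3\beta}-1\ge\frac1{4\beta}$. Bounding the density of $u$ by $1/\sqrt{2\pi}$, we get

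$$\mathbb Ef_z\le\frac1{\sqrt{2\pi}}\,\mathbb E\int_{\mathbb R}\Big(|\zeta|-\frac{|u|}{4\beta}\Big)_+^2du=\frac{8\beta\,\mathbb E|\zeta|^3}{3\sqrt{2\pi}}=\frac{16\beta}{3\pi}\le2\beta.$$

Both $f_z$ and $\psi_z$ lie between $0$ and $(x^\top z)^2$. By Fact C.2 and a union bound, with the stated probability, all $2|\mathcal Z|$ averages in (5) are within $\beta$ of their means. The bracket in (5) is then at most $18\cdot3\beta+2\beta=56\beta$. ∎

### B.2 Preconditioned Gradient Descent under Spectral Initialization

**Lemma B.2.** Let $A\in\mathbb R^{d\times r^*}$, $B\in\mathbb R^{r^*\times k}$ and $R=AB-\Delta$. Suppose that $\|R\|_{\rm F}\le\lambda_{r^*}^*/20$, and let $D=R/2+\Xi$ with $\|\Xi\|_{\rm F}\le\|R\|_{\rm F}/10$. Then $A$ and $B$ have rank $r^*$, and for $0<\eta\le1$,

$$\big\|(A-\eta DB^\dagger)(B-\eta A^\dagger D)-\Delta\big\|_{\rm F}\le(1-\eta/4)\|R\|_{\rm F}.$$

*Proof.* By Weyl's inequality, $\lambda_{r^*}(AB)\ge\frac{19}{20}\lambda_{r^*}^*$. So both factors have full rank, and $B^\dagger A^\dagger=(AB)^\dagger$. Let $P=AA^\dagger$ and $Q=B^\dagger B$. These are orthogonal projections, with complements $P_\perp=I-P$ and $Q_\perp=I-Q$.

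The new error is $R-\eta(PD+DQ)+\eta^2D(AB)^\dagger D$. Since $PR+RQ=R+PRQ-P_\perp RQ_\perp$, it equals

$$(1-\eta)R+\frac\eta2(R-PRQ)+\frac\eta2P_\perp RQ_\perp-\eta(P\Xi+\Xi Q)+\eta^2D(AB)^\dagger D. \tag{6}$$

Because $P_\perp\Delta=-P_\perp R$ and $\Delta Q_\perp=-RQ_\perp$, the third term is quadratic in $R$:

$$P_\perp RQ_\perp=-P_\perp\Delta\Delta^\dagger\Delta Q_\perp=-P_\perp R\,\Delta^\dagger R\,Q_\perp. \tag{7}$$

The terms of (6) therefore satisfy

$$\begin{aligned}
\|R-PRQ\|_{\rm F}&\le\|R\|_{\rm F}, &&[R\mapsto PRQ\text{ is an orthogonal projection}]\\
\|P_\perp RQ_\perp\|_{\rm F}&\le\|R\|_{\rm F}^2/\lambda_{r^*}^*\le\|R\|_{\rm F}/20, &&[\text{by (7)}]\\
\|P\Xi+\Xi Q\|_{\rm F}&\le\|R\|_{\rm F}/5,\\
\|D(AB)^\dagger D\|_{\rm F}&\le\tfrac{0.36}{19}\|R\|_{\rm F}\le\|R\|_{\rm F}/50. &&[\text{since }\|D\|_{\rm F}\le0.6\|R\|_{\rm F}]
\end{aligned}$$

The total factor is at most $1-\eta+\eta\big(\frac12+\frac1{40}+\frac15+\frac1{50}\big)\le1-\eta/4$. ∎

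*Proof of Theorem 4.2.* The $m$-th column of $\nabla L(\widetilde W+R)$ is $g_{\widetilde w_m}(R_m)$. Apply Lemma B.1 to the $k$ columns and sum the squares. With probability at least $1-4k\,9^de^{-N\beta^2/8}$,

$$\|\nabla L(\widetilde W+R)-R/2\|_{\rm F}\le\delta\|R\|_{\rm F},\qquad\delta=56\beta=\frac{\rho}{4\kappa\sqrt{r^*}}, \tag{8}$$

simultaneously for all $R$ whose columns satisfy $\|R_m\|\le\beta\|\widetilde w_m\|$. By Assumption 4.1, this includes $R=-\Delta$ and every $R$ with $\|R\|_{\rm F}\le\lambda_{r^*}^*$.

Taking $R=-\Delta$ gives $\|2G^\natural-\Delta\|_{\rm F}\le2\delta\|\Delta\|_{\rm F}$. The matrix $A_0B_0$ is a best approximation of $2G^\natural$ of rank at most $r^*$, so it is at least as close to $2G^\natural$ as $\Delta$ is. Hence

$$\|A_0B_0-\Delta\|_{\rm F}\le2\|2G^\natural-\Delta\|_{\rm F}\le4\delta\sqrt{r^*}\,\kappa\lambda_{r^*}^*=\rho\lambda_{r^*}^*.$$

Now suppose the claimed bound holds at time $t$. Since $\rho\le1/20$ and $\delta\le1/10$, (8) shows that Lemma B.2 applies to $(A_t,B_t,D_t)$. For full-rank factors, the update in that lemma is exactly (Prec-GD). So the next iterate is well defined and the bound holds at time $t+1$.

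Finally, let $\epsilon\le\beta/(6\sqrt d)$. If $\epsilon^2N\ge1$, then $9^de^{-N\beta^2/8}\le e^{3d-4d\epsilon^2N}\le e^{-\epsilon^2N}$. Otherwise $4ke^{-\epsilon^2N}>1$ and there is nothing to prove. ∎

## C Auxiliary Results for Proofs

Theorem 4.2 uses only the first two of these standard facts. Theorem 3.1 uses only the last two.

**Fact C.1** (Vershynin, 2012, Lemmas 5.2 and 5.4). The unit sphere of $\mathbb R^d$ has a $1/4$-net $\mathcal Z$ with at most $9^d$ points. Every symmetric matrix $M$ satisfies $\|M\|\le2\max_{z\in\mathcal Z}|z^\top Mz|$.

**Fact C.2** (Bernstein's inequality; Boucheron et al., 2013, Corollary 2.11). If $\mathbb E|f|^j\le\frac{j!}2vc^{j-2}$ for all integers $j\ge2$, then

$$\mathbb P\big(|\widehat{\mathbb E}f-\mathbb Ef|>\beta\big)\le2\exp\Big(-\frac{N\beta^2}{2(v+c\beta)}\Big).$$

If $|f|$ is at most the square of a standard Gaussian, then $\mathbb E|f|^j\le(2j-1)!!$, so we may take $v=3$ and $c=2$. For $\beta\le1/2$, the bound is then at most $2e^{-N\beta^2/8}$.

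**Fact C.3** (Vershynin, 2012, Theorem 5.39 and Corollary 5.35). Under Assumption 2.2, there is $\nu\ge1$, depending only on the sub-Gaussian norm, such that $\|\widehat\Sigma\|\le\nu$ with probability at least $1-2e^{-N}$. A standard Gaussian $d\times r$ matrix with $r\le d$ has norm at most $4\sqrt d$ with probability at least $1-e^{-d}$.

**Fact C.4** (Chen and Dongarra, 2005, proof of Lemma 4.1). Let $\Omega$ be a standard Gaussian $r^*\times r$ matrix with $r^*\le r$, and let $j=r-r^*+1$. For every $y>0$,

$$\mathbb P\big(\lambda_{r^*}(\Omega)\le y\big)\le\big(ey\sqrt r/j\big)^j.$$

The reference treats $r^*\ge2$. For $r^*=1$, the maximal Gaussian density times the volume of the ball of radius $y$ is $y^r/(2^{r/2}\Gamma(r/2+1))\le(ey/\sqrt r)^r$, which is the same bound.
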